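# LOSS OF CAPACITY IN THE ON-LINE GRADIENT OPTIMIZATION OF RANDOM POLLING SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how much traffic a random polling system can carry when it is tuned by the constant-gain scheme of Vázquez-Abad, Cassandras and Julka, and the controls are not confined beforehand to the stability region. Arrivals are i.i.d. with light tails. Each of $K$ nodes is guaranteed a slot probability $\eta>0$ below its arrival rate $\lambda_k$, and reports at bounded but otherwise arbitrary intervals. Put $x_k=(\lambda_k-\eta)/(1-K\eta)$, so that the channel can carry the traffic when $\sum x_k<1$. For an asymptotically unbiased estimator that counts marked and phantom slots, we show that the stronger condition $\sum x_k(2-x_k)<1$ bounds the long-run mean backlog uniformly in the gain. The control then concentrates at the optimum as the gain tends to zero. For two nodes, or for any number with equal rates, the reverse strict inequality makes the time-average backlog diverge almost surely, for every gain. With equal rates and $\eta\to0$, the critical load is $K-\sqrt{K(K-1)}$, which lies between $1/2$ and $2-\sqrt2$. The usual projected iteration also fails. For two symmetric Bernoulli nodes updated every slot, at a fixed load close enough to one, its long-run mean backlog grows at least like $\epsilon^{-1/2}$ as the gain $\epsilon$ tends to zero.

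## 1 Introduction

In this paper, we study the throughput of a queueing system that optimizes itself on line. The system is the running example of Vázquez-Abad, Cassandras and Julka [14]. A slotted channel is shared by $K$ nodes, and each slot goes to node $k$ with probability $u_k$. Every node estimates the derivative of its own congestion and reports it from time to time. The reports drive a Stochastic Approximation (SA) scheme with a constant gain $\epsilon$.

The convergence theorem of [14] assumes that the controlled process is tight. For the polling system, this is verified there by keeping $u$ in a compact set on which every queue is stable. To choose such a set one must know something about the arrival rates, although ignorance of the traffic is the reason for optimizing on line. We therefore ask: *for which arrival rates does the scheme keep the system stable by itself?*

One might expect the answer to be all rates that the channel can carry. The cost is strictly convex and tends to infinity at the boundary of the stability region, so its gradient flow never leaves that region. The actual answer is a strictly smaller set, which does not depend on the gain. Four issues place this result in context.

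**1. Uniform stability.** Convergence proofs for single-run optimization of queues commonly keep the parameter in a uniformly stable set, or assume tightness [5, 10, 11]. Recent finite-time analyses assume uniform stability [4] or a common Lyapunov function [3]. Numerical experiments without these safeguards show convergence in [4] and instability in [3], where it is attributed to the delayed response of the queue. Comte et al. [6] allow unstable policies and prove convergence with high probability from a neighborhood of an optimum. Our positive result is global and covers the infinite horizon.

**2. Instability caused by control.** Growing oscillations in underloaded networks go back to Kumar and Seidman [9]. Ayesta et al. [1] show that Q-learning can be unstable on infinite state spaces. Closest in spirit is the work of Gaitonde and Tardos [7], who prove that selfish no-regret routers need, in the worst case, twice the centralized capacity. Like them, we combine a regret inequality with quantities quadratic in an age. Our nodes, however, cooperate, and they follow asymptotically unbiased estimates of the gradient of a common cost.

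**3. Memory of the estimators.** The estimators of [14] are not reset when the control changes. Consequently a node that has been starved goes on demanding capacity while its queue drains, and its demand is largest just before the queue empties. This is the source of the loss.

**4. Projection.** The scheme of [14] applies a projected control but updates the unprojected vector, as in dual averaging [12]. It is natural to ask whether projecting the iterate itself would repair matters.

Our contributions are as follows, under Assumptions 1 and 2 below. For the estimator that simply counts marked and phantom slots, we give an explicit quadratic condition on the rates that guarantees stability and long-run convergence of the control (Theorem 1). The condition is sharp, apart from its boundary, for two nodes and for any number of nodes with equal rates (Theorem 2). For unequal rates and $K\ge3$, we prove sharpness only when certain explicit inequalities hold. Theorem 2 also covers a family of other estimators, for which we prove instability only. Finally, for two symmetric Bernoulli nodes under heavy load, we show that with the usual projection and updates in every slot the long-run cost tends to infinity as the gain tends to zero (Theorem 3). We know of no earlier exact capacity region for an SA scheme driven by perturbation analysis.

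Section 2 gives the model and section 3 the scheme. Section 4 contains the analysis, and section 5 evaluates the results in special cases. Three longer proofs are in the Appendix.

## 2 Basic Model and Problem Formulation

Fix $K\ge2$ and $0<\eta<1/K$, and set
$$U=\Big\{u:\ u_k\ge\eta,\ \sum_k u_k=1\Big\},\qquad \kappa=1-(K-1)\eta .$$
In slot $t=1,2,\dots$, node $k$ receives $a_k(t)$ packets. The slot is assigned to one node, drawn with fresh randomness according to $u(t)\in U$, and $b_k(t)$ indicates that $k$ was chosen. The queues start empty and obey
$$Q_k(t)=\big(Q_k(t-1)+a_k(t)-b_k(t)\big)^+ .$$
Node $k$ *wastes* slot $t$ if $b_k(t)=1$ and $Q_k(t-1)+a_k(t)=0$. We write $\mathcal F_t$ for the history through slot $t$ and $|\cdot|$ for the $\ell_1$ norm. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1:** The $a_k(t)$ are independent, and identically distributed in $t$. They have a finite exponential moment, and $P\{a_k(t)=1\}>0$. Their means satisfy $\lambda_k>\eta$ and $\rho=\sum_k\lambda_k<1$.

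This covers Poisson and Bernoulli traffic. The *normalized loads*
$$x_k=\frac{\lambda_k-\eta}{1-K\eta}$$
are positive, and $\rho<1$ is equivalent to $\sum_k x_k<1$. We shall often use the martingales
$$m_k(t)=\sum_{s\le t}\big(a_k(s)-\lambda_k+u_k(s)-b_k(s)\big).$$

A fixed control is stabilizing when it lies in $\mathcal G=\{u\in U: u_k>\lambda_k\text{ for all }k\}$. Squaring the queue recursion gives the stationary mean backlog
$$J(u)=\sum_kJ_k(u_k),\qquad J_k(u_k)=\frac{\operatorname{Var}a_k+\lambda_k(1-\lambda_k)}{2(u_k-\lambda_k)}-\lambda_k .$$
By Little's law, minimizing $J$ is the waiting time problem of [14]. The function $J$ is strictly convex, its sublevel sets in $\mathcal G$ are compact, and it has a unique minimizer $u^*$.

## 3 Optimization Scheme and Control Structures

### 3.1 Local Derivative Estimators

We use queue length versions of the marked and phantom slot estimators of Cassandras and Julka [2]. Node $k$ keeps two counters, initially zero:
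$$N_k(t)=\begin{cases}0&\text{if }k\text{ wastes slot }t\\ N_k(t-1)+b_k(t)&\text{otherwise,}\end{cases}\qquad
M_k(t)=\begin{cases}0&\text{if }Q_k(t)=0\\ M_k(t-1)+1-b_k(t)&\text{otherwise.}\end{cases}$$

Taking an assigned slot $s$ away from node $k$ raises $Q_k(t)$ by one exactly when $k$ wastes no slot in $[s,t]$. Giving it an unassigned slot $s$ lowers $Q_k(t)$ by one exactly when $Q_k>0$ on $[s,t]$. Thus $N_k$ and $M_k$ count the assigned and unassigned slots that are pivotal for $Q_k(t)$. Whether a slot is pivotal does not depend on its own assignment. For a fixed control, Russo's formula [13] therefore gives
$$-\frac{d}{du_k}E\,Q_k(t)=\sum_{s\le t}P\{s\text{ is pivotal}\}=\frac{E\,N_k(t)}{u_k}=\frac{E\,M_k(t)}{1-u_k}.$$

Any weight function $w:[\eta,\kappa]\to[0,1]$ then yields an estimator
$$Y_k(t)=\frac{w(u_k(t))}{u_k(t)}N_k(t)+\frac{1-w(u_k(t))}{1-u_k(t)}M_k(t).\tag{1}$$
For fixed $u\in\mathcal G$, each node regenerates at its wasted slots, and the cycle lengths have exponential tails, locally uniformly in $u$. Hence $E\,Y_k(t)\to-J_k'(u_k)$. Sums of $Y_k$ over estimation intervals are thus asymptotically unbiased and additive, as [14] requires. Note that
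$$\min(N_k,M_k)\le Y_k\le (N_k+M_k)/\eta.\tag{2}$$

The choice $w=1$ uses phantom slots only, and $w=0$ uses marked slots only. The choice $w(u)=u$ gives the *counting estimator* $Y_k=N_k+M_k$, the only member of (1) whose coefficients do not depend on the control.

### 3.2 Control Structures

Call $S_k(t)=\sum_{s\le t}Y_k(s)$ the *score* of node $k$, with $S_k(t)=0$ for $t\le0$. Let $\hat S_k(t)$ be its value at the latest report of that node.

**Assumption 2:** Reporting times are stopping times, and each node reports at least once in any $D$ consecutive slots.

Hence $S(t-D)\le\hat S(t)\le S(t)$ coordinatewise. The assumption covers a central controller with a fixed update interval, as well as any decentralized asynchronous rule with a time-out.

As in [14], we eliminate $u_K$, add each report to an unprojected vector, and apply the projection of that vector. Starting from $u^0\in U$, this gives
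$$z_i(t)=u_i^0+\epsilon\big(\hat S_i(t)-\hat S_K(t)\big)\quad(i<K),\qquad u(t+1)=\Pi_U z(t),\tag{3}$$
where $\Pi_U$ is the Euclidean projection in the $K-1$ free coordinates. Expanding the square shows that $u(t+1)$ attains the maximum in $\Phi(\hat S(t))$, where
$$\Phi(S)=\max_{u\in U}\Big\{\langle S,u\rangle-\frac{R(u)}{\epsilon}\Big\},\qquad R(u)=\frac12\sum_{i<K}(u_i-u_i^0)^2\in[0,1].\tag{4}$$
Moving probability from one node to another changes $R$ at rate at most 2. Therefore
$$\hat S_j(t)-\hat S_k(t)>2/\epsilon\ \text{ for some } j\quad\Longrightarrow\quad u_k(t+1)=\eta.\tag{5}$$
We say that node $k$ *holds the channel* when $u_k=\kappa$. All other nodes then have probability $\eta$.

**Example:** The following fluid calculation motivates the analysis. Take two symmetric nodes and the counting estimator, and put $\theta=(\lambda-\eta)/(\kappa-\lambda)$. Suppose that node 1 draws level in score after being starved for $W$ slots. It then holds the channel and empties in $\theta W$ slots. Meanwhile $Y_1$ climbs from $W$ to $(1+\theta)W$, so its score gains $(\theta^2+2\theta)W^2/2$. Node 2, starting from an empty queue, gains $t^2/2$ in $t$ slots. It is therefore starved for $W\sqrt{\theta^2+2\theta}$ slots. The oscillation grows when $\theta>\sqrt2-1$, whereas $\rho<1$ only requires $\theta<1$. △

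## 4 Stability Analysis

Assumptions 1 and 2 are in force throughout.

### 4.1 The Stability Result

In this subsection $Y$ is the counting estimator. For an integer $h>D$, put $\bar u(t)=h^{-1}\sum_{j=1}^h u(t+j)$. We bound $\sum_t\langle Y(t),\bar u(t)\rangle$ from both sides. The lower bound is a delayed form of the "be the leader" argument [8].

**Lemma 1** *For every $v\in U$ and every $T$,*
$$\sum_{t\le T}\langle Y(t),\bar u(t)\rangle\ge\Big(1-\frac Dh\Big)\langle S(T),v\rangle-hT-\frac1\epsilon .$$

**Proof:** The function $\Phi$ is nondecreasing in each coordinate, and $\Phi(0)=0$. With $u=u(t+1)$, (4) gives
$$\langle S(t),u\rangle-R(u)/\epsilon\ge\Phi(\hat S(t))\ge\Phi(S(t-D)),\qquad \langle S(t-h),u\rangle-R(u)/\epsilon\le\Phi(S(t-h)).$$
Subtract and sum over $t\le T$. The left side is at most $h\sum_{t\le T}\langle Y(t),\bar u(t)\rangle$. The right side telescopes to at least $(h-D)\Phi(S(T-h))$. Finally, $Y_k(t)\le t$ gives $\Phi(S(T-h))\ge\langle S(T),v\rangle-hT-1/\epsilon$. □

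The upper bound holds for any adapted control. It rests on the fact that a busy period contains no more services than arrivals.

**Lemma 2** *Let $\phi_k=\eta+(1-K\eta)x_k(2-x_k)$. For each $\delta>0$ and $h$ there is a constant $C$, independent of $\epsilon$ and $T$, such that*
$$E\sum_{t\le T}Y_k(t)\bar u_k(t)\le(\phi_k+4\delta)\,E\,S_k(T)+CT .$$

**Proof:** We drop the index $k$. Define
$$\xi(s)=h+\sup_{n\ge0}\{m(s+n)-m(s)-\delta n\}.$$
An exponential supermartingale bound gives $E[\xi(s)^2\mid\mathcal F_s]\le C$, also at stopping times. If $Q(s)=0$ and no slot in $(s,s+n]$ is wasted, then $\sum b\le\sum a$ on that interval. Sums of $\bar u$ and of $u$ over an interval differ by at most $h$, so
$$\sum_{i=1}^n\bar u(s+i)\le(\lambda+\delta)n+\xi(s).\tag{6}$$
Let $e(t)$ be the last slot $s\le t$ with $Q(s)=0$. Then $Y(t)=(t-e(t))+N(e(t))$. We treat the two terms separately.

For the first term, consider a busy period $(s,s+B]$, truncated at $T$. Put $p=1-x$, so that $\lambda=\kappa-p(\kappa-\eta)$ and $\phi=\kappa-p^2(\kappa-\eta)$. Since $\eta\le\bar u\le\kappa$, (6) gives
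$$\begin{aligned}\sum_{i=1}^Bi\,\bar u(s+i)&\le pB\sum_{i=1}^B\bar u(s+i)+\sum_{i=1}^B\big[\kappa(i-pB)^+-\eta(pB-i)^+\big]\\
&\le\frac{B^2}2\big[2p\lambda+\kappa(1-p)^2-\eta p^2\big]+\delta B^2+B(\xi(s)+1)\\
&\le(\phi+4\delta)\sum_{i=1}^Bi+\frac{(\xi(s)+1)^2}{4\delta},\end{aligned}$$
because the bracket in the second line equals $\phi$. Summed over all busy periods, the error terms have expectation at most $CT$.

For the second term, fix a slot $j\le T$, and let $f(j)$ be the first slot $s\ge j$ with $Q(s)=0$. Let $I_j$ be the set of $t\le T$ for which $j$ is counted in $N(e(t))$. This set is either empty or an interval that starts at $f(j)$ and contains no wasted slot. In the latter case, (6) gives
$$\sum_{t\in I_j}\bar u(t)\le(\lambda+\delta)\,\#I_j+1+\xi(f(j)).$$
Sum over $j$, using that $f(j)$ is a stopping time and that $\lambda\le\phi$. □

We also need a local averaging statement of the kind developed in [10, 14]. Call slot $t$ *$\Lambda$-good* if $u_k(t+1)\ge\lambda_k+1/\Lambda$ for all $k$ and $|Q(t)|+|Y(t)|+|S(t)-\hat S(t)|\le\Lambda$.

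**Proposition 1** *For any $\Lambda,\delta>0$ there is an $H$ such that, for all small $\epsilon$ and at every $\Lambda$-good slot $t$,*
$$P\{|u(t+\lceil H/\epsilon\rceil)-u^*|>\delta\mid\mathcal F_t\}\le\delta .$$

**Proof:** See Appendix.

**Theorem 1** *Use the counting estimator in (3), and suppose that $\sum_kx_k(2-x_k)<1$. There is a constant $C$, depending only on $\eta$, $D$ and the arrival laws, such that for all $\epsilon>0$ and $T\ge1$,*
$$\frac1T\sum_{t\le T}E\big(|Q(t)|+|Y(t)|\big)\le C\Big(1+\frac1{\epsilon T}\Big).\tag{7}$$
*Moreover,*
$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}E|u(t)-u^*|=0.\tag{8}$$

**Proof:** The hypothesis says that $\gamma=(1-\sum_k\phi_k)/K$ is positive. Take $v_k=\phi_k+\gamma$, so that $v\in U$, and choose $h,\delta$ with $D/h\le\gamma/3$ and $4\delta\le\gamma/3$. Lemmas 1 and 2 give
$$\frac\gamma3\,E|S(T)|\le CT+\frac1\epsilon .$$
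Furthermore, $Q_k(t)$ is at most the number of arrivals in the current busy period, whose length is at most $Y_k(t)$. Thus
$$Q_k(t)\le Y_k(t)+\max_{0\le n\le t}\sum_{t-n<s\le t}(a_k(s)-1).$$
The maximum has bounded mean because $\lambda_k<1$. This proves (7).

To prove (8), write $\overline E$ and $\overline P$ for upper limits of time averages of expectations and probabilities. By (7),
$$\overline E\big(|Q|+|Y|+|S-\hat S|\big)\le C$$
uniformly in $\epsilon$. Let $\Lambda$ be a large integer. Since $\Pi_U$ is Lipschitz, we also have
$$\overline E\sum_{j=1}^\Lambda|u(t+j)-u(t+1)|\le C_\Lambda\epsilon .$$
The queue recursion gives
$$Q_k(t+\Lambda)\ge\big(m_k(t+\Lambda)-m_k(t)\big)^+-\sum_{j=1}^\Lambda\big(u_k(t+j)-\lambda_k\big)^+ .$$
Given $\mathcal F_t$, the martingale increment has mean zero, variance at least $c\Lambda$ and fourth moment at most $C\Lambda^2$. Its positive part therefore has conditional mean at least $c\sqrt\Lambda$. Taking expectations on the event $\{u_k(t+1)<\lambda_k+1/\Lambda\}\in\mathcal F_t$, we obtain
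$$(c\sqrt\Lambda-1)\,\overline P\{u_k<\lambda_k+1/\Lambda\}\le C+C_\Lambda\epsilon .$$
Consequently $\limsup_{\epsilon\to0}\overline P\{t\text{ is not }\Lambda\text{-good}\}\le C/\sqrt\Lambda$. A fixed shift of time does not change long-run averages, so Proposition 1 gives
$$\limsup_{\epsilon\to0}\overline P\{|u-u^*|>\delta\}\le\delta+C/\sqrt\Lambda .$$
Since $U$ is bounded, letting $\Lambda\to\infty$ and $\delta\to0$ proves (8). □

### 4.2 The Instability Result

We now allow any estimator (1). Set
$$r=w(\kappa)\frac\eta\kappa+(1-w(\kappa))\frac{1-\eta}{1-\kappa},\qquad\theta_k=\frac{\lambda_k-\eta}{\kappa-\lambda_k}=\frac{x_k}{1-x_k},$$
$$\alpha_k=\theta_k^2+2r\theta_k,\qquad\psi_k=\frac{\alpha_k}{1+\alpha_k}.$$
Always $r>0$. For the counting estimator, $r=1$ and $\psi_k=x_k(2-x_k)$.

Suppose that $\sum_k\psi_k>1$, and read node indices modulo $K$. We construct a fluid trajectory in which node $n$ takes the channel at time $t_n^*$ with score $Z_n^*$, after waiting for a time $W_n^*$.

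The strictly convex function $\prod_k(1-\psi_ky)-(1-y)$ on $[0,1]$ vanishes at 0, has negative slope there, and is positive at 1. Let $y$ be its unique root in $(0,1)$. For $n\in\mathbb Z$, define
$$Z_0^*=1,\qquad Z_n^*=(1-\psi_ny)Z_{n+1}^*,\qquad W_n^*=\sqrt{2(Z_n^*-Z_{n-K+1}^*)},\qquad t_n^*=\sum_{i\ge0}W^*_{n-i(K-1)} .$$
With $g=(1-y)^{-1/2}>1$, we have $Z^*_{n+K}=g^2Z_n^*$ and $t^*_{n+K}=g\,t_n^*$. Direct substitution gives
$$Z^*_{n+1}-Z^*_n=\alpha_n(Z^*_n-Z^*_{n-K+1}),\qquad t^*_n=t^*_{n-K+1}+W_n^* .\tag{9}$$

We call the rates *orderly* if, for some numbering of the nodes and all $n$,
$$t_n^*+\theta_n(t_n^*-t^*_{n-K+1})<t^*_{n+1},\tag{10}$$
$$\tfrac12(t_n^*-t_j^*)^2<Z_n^*-Z_j^*\qquad(n-K+1<j<n).\tag{11}$$
Condition (10) says that each node empties before it loses the channel. Condition (11) says that no node returns out of turn. By scaling, these are finitely many inequalities.

**Lemma 3** *Let $\sum_k\psi_k>1$. If $K=2$, or if all the rates are equal, then the rates are orderly.*

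**Proof:** For $K=2$, (11) is void and $t^*_{n+1}-t_n^*=\sqrt{\alpha_n}\,W_n^*>\theta_nW_n^*$.

For equal rates, $t_n^*=t_0^*\beta^n$ and $Z_n^*=\beta^{2n}$, where $\beta=g^{1/K}$. Since $x<1/K$, we have $\theta<1/(K-1)$. Hence $\theta(1-\beta^{-(K-1)})<\beta-1$, which is (10). With $i=n-j$, the ratio of the left side of (11) to the right side is a constant multiple of $(1-\beta^{-i})/(1+\beta^{-i})$. This is strictly increasing in $i$, and the ratio equals 1 at $i=K-1$. □

Call a slot *clean* if $Q=N=M=0$ at every node and $\hat S=S$. Let $\mathcal E$ be the event that $\liminf_t|Q(t)|/t>0$. The next result says that the random system can follow the fluid trajectory forever.

**Proposition 2** *Let $\sum_k\psi_k>1$, let the rates be orderly, and fix $\epsilon>0$. There are $L,p>0$ such that $P(\mathcal E\mid\mathcal F_t)\ge p$ at every clean slot $t$ at which, for some number $S^0$,*
$$|S_{j-1}(t)-S^0-L^2Z_j^*|\le5/\eta\qquad(2-K\le j\le1).\tag{12}$$

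**Proof:** See Appendix.

**Theorem 2** *Use any estimator (1) in (3). Suppose that $\sum_k\psi_k>1$ and that the rates are orderly. Then, for every $\epsilon>0$, the backlog grows linearly with positive probability. Moreover, almost surely the set $\{t:|Q(t)|\le\Lambda\}$ has density zero for every $\Lambda$. In particular, $T^{-1}\sum_{t\le T}|Q(t)|\to\infty$ almost surely.*

**Proof:** Since $u_k\ge\eta$, any finite pattern of assignments and of arrivals in $\{0,1\}$ has conditional probability bounded below in terms of its length alone.

When all queues and counters vanish, consider the following four slots. Node $k$ receives one packet in each of the first two and is assigned exactly the last three. There are no other arrivals. By (2), this pattern raises $S_k$ by an amount in $[1,5/\eta]$. It leaves the other scores unchanged and returns all queues and counters to zero.

Call $\max_kS_k-\min_kS_k$ the *spread*. From a clean slot with spread at most $G$, a bounded number of these patterns, followed by $D$ slots without arrivals, produces a clean slot satisfying (12). Hence $P(\mathcal E\mid\mathcal F_t)\ge p(G)>0$ at all clean slots with spread at most $G$. Taking $t=0$ proves the first claim. By Lévy's zero-one law, almost surely on $\mathcal E^c$ there are, for each $G$, only finitely many such slots.

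Next fix $\ell$, and put $G=2/\epsilon+\ell^2/\eta$. After a clean slot with spread above $G$, (2) and (5) show that the node with the lowest score has probability $\eta$ for $\ell$ slots. Its queue then dominates a random walk with drift $\lambda_k-\eta>0$. The expected number of clean slots among these $\ell$ is therefore at most a constant $C$ independent of $\ell$.

Divide time into blocks of length $\ell$. In each block, count the clean slots from the first one with spread above $G$ onward. These counts are bounded and have conditional means at most $C+1$. On $\mathcal E^c$ they include all but finitely many clean slots. By the strong law for martingales, clean slots have upper density at most $(C+1)/\ell$ there. Since $\ell$ is arbitrary, their density is zero.

Finally, suppose that $|Q(t)|\le\Lambda$, with $\Lambda$ an integer. Suppress arrivals, assign $\Lambda+1$ slots to each node, and wait $D$ more slots. This shows that slot $t+K(\Lambda+1)+D$ is clean with conditional probability bounded below. The same strong law, applied along arithmetic progressions, shows that $\{t:|Q(t)|\le\Lambda\}$ has density zero on $\mathcal E^c$. On $\mathcal E$ this set is finite. □

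**Corollary 1** *Use the counting estimator, and let $K=2$ or let all the rates be equal. For every gain and every reporting rule satisfying Assumption 2, the long-run mean backlog is finite if $\sum_kx_k(2-x_k)<1$ and infinite if $\sum_kx_k(2-x_k)>1$.*

### 4.3 The Usual Projection

We now project the iterate itself. Take $K=2$, the counting estimator, Bernoulli arrivals of rate $\rho/2$ at each node, and an update in every slot:
$$u_1(t+1)=\Pi_{[\eta,1-\eta]}\big(u_1(t)+\epsilon(Y_1(t)-Y_2(t))\big),\qquad u_2=1-u_1.\tag{13}$$
Put $\nu=\epsilon^{-1/2}$ and $X=Q_1+Q_2$, and let $k'$ denote the node other than $k$. The total $X$ rises by at most one per slot, and $Y_k\ge Q_k$. Also, $Y_k(t)=0$ if $k$ wastes slot $t$, and
$$Y_k(t)\le Y_k(t-1)+1,\quad\text{with equality if }Q_k(t)>0.\tag{14}$$

A slot is a *checkpoint with heavy node $k$* if $Q_{k'}=0$ and $Y_k-Y_{k'}\ge\nu$. It is a *high* checkpoint if, in addition, $X\ge10\nu$. Under heavy load, an oscillation through high checkpoints is much easier to start than to stop.

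**Lemma 4** *There are $s_0,c_0>0$, depending only on $\eta$, with the following property. Let $1-\rho\le s_0$ and let $\nu$ be large. From any high checkpoint, another one is reached before $X$ falls below $9\nu$, with probability at least $1-e^{-c_0\nu}$.*

**Proof:** See Appendix.

**Lemma 5** *There is an absolute constant $C_0$ with the following property. Let $1-\rho\le\gamma\le1/8$, and let $\nu$ be large in terms of $\gamma$ and $\eta$. From any slot with $X<9\nu$, a high checkpoint is reached within $40\nu/\gamma$ slots with probability at least $e^{-C_0\gamma\nu}$.*

**Proof:** We change the arrival rates in two phases. First, give both nodes rate $1/2+\gamma$ until $X\ge12\nu$. With probability tending to one, this takes at most $7\nu/\gamma$ slots.

Then, until some queue is empty, give rate $1/2-\gamma$ to the node with the larger $u_k$ (node 1 in a tie) and rate $1/2+\gamma$ to the other. In this phase $X$ is a martingale. With probability tending to one, it does not leave $[11\nu,13\nu]$ in the first $28\nu/\gamma$ slots of the phase. By (14), $Y_1-Y_2$ is constant, so $u_1$ is monotone and the favored node changes at most once. The favored queue has drift at most $-\gamma$. With probability tending to one, each of the two stretches therefore lasts fewer than $14\nu/\gamma$ slots.

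Let $A$ be the event that, within $35\nu/\gamma$ slots, some queue is empty while $X\ge11\nu$. Under the changed law $\tilde P$ we have $\tilde P(A)\ge1/2$. The relative entropy of $\tilde P$ with respect to $P$ is at most $C\gamma^2$ per slot, hence at most $C\gamma\nu$ in total. The standard inequality
$$\tilde P(A)\log(1/P(A))\le\mathrm{KL}(\tilde P\,\|\,P)+\log2$$
gives $P(A)\ge\frac14e^{-2C\gamma\nu}$. With probability at least $\eta/2$ the empty node wastes the next slot, which is then a high checkpoint. □

**Theorem 3** *For the system (13) there are $\rho_0<1$ and $c,\epsilon_0>0$, depending only on $\eta$, such that for $\rho_0<\rho<1$ and $\epsilon<\epsilon_0$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}P\big\{|Q(t)|<9\epsilon^{-1/2}\big\}\le e^{-c/\sqrt\epsilon}.$$
*In particular, the long-run mean backlog is at least $8\epsilon^{-1/2}$ for small $\epsilon$, although $J(u^*)=\rho/(1-\rho)$.*

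**Proof:** Fix $\gamma\le1/8$ with $C_0\gamma\le c_0/2$, and let $1-\rho\le\min(s_0,\gamma)$. Call a slot *low* if $X<9\nu$, and let $V$ be the number of low slots up to $T$. Put $h=40\nu/\gamma$. Select low slots up to $T$ greedily, more than $h$ apart. At least $V/(h+1)$ are selected. By Lemma 5, each is followed within $h$ slots by a high checkpoint with conditional probability at least $e^{-c_0\nu/2}$.

Every such success except the last is followed by another selected low slot. It therefore yields a distinct high checkpoint at which the event of Lemma 4 fails. Taking expectations,
$$\frac{e^{-c_0\nu/2}}{h+1}\,E\,V\le1+Te^{-c_0\nu}.$$
Divide by $T$ and let $T\to\infty$. □

## 5 An Application

For equal rates and the counting estimator, Corollary 1 gives the critical load
$$\rho_c=K\eta+(1-K\eta)\big(K-\sqrt{K(K-1)}\big).$$
Its limit as $\eta\to0$ is $2-\sqrt2\approx0.586$ for two nodes and $3-\sqrt6\approx0.551$ for three, and it decreases to $1/2$ as $K$ grows. For arbitrary rates, $\rho\le1/2$ always satisfies the hypothesis of Theorem 1. The three-node traffic simulated in [14] has $\rho=0.3$ and lies in this range.

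For two nodes with arbitrary rates, the triangle $x_1+x_2<1$ is cut by a circle. The system is stable where $(1-x_1)^2+(1-x_2)^2>1$ and unstable where the reverse strict inequality holds.

**Example (continued):** For two symmetric nodes and a general estimator (1), Theorem 2 gives instability whenever $\theta>\sqrt{1+r^2}-r$. This bound is below 1, so every estimator in the family loses some capacity.

With marked slots only, $r=(1-\eta)/\eta$, and the system is unstable at every load $3\eta\le\rho<1$. The capacity then tends to zero with $\eta$.

With phantom slots only, the type of estimator used in the experiments of [14], $r=\eta/(1-\eta)$. For small $\eta$, Theorem 2 then applies only when $1-\rho$ is below about $\eta/2$. We do not determine what happens at lower loads.

All these estimators have the same mean at every fixed control, so the limiting differential equation cannot distinguish them. △

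## 6 Conclusions

We have shown that, once the controls are no longer confined to the stability region, the tightness assumed in [14] becomes a real restriction on the traffic. For the counting estimator with bounded reporting intervals, the restriction is $\sum_kx_k(2-x_k)<1$. It is sufficient for any number of nodes, and it is sharp for two nodes and for equal rates. In those cases neither a smaller gain nor a central controller moves the threshold. Under the usual projection, in the heavily loaded two-node system of section 4.3, reducing the gain makes the long-run cost arbitrarily large.

These are infinite-horizon statements. For a small gain, a system started near the optimum may stay there for a very long time, and we have not estimated that time sharply. Also open are the boundary case, rates that are not orderly when $K\ge3$, and the exact regions for the other estimators.

## APPENDIX

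**Proposition 1:**

**Proof:** Shift the good slot to time 0. Since $\lambda_k>\eta$, the control $u(1)$ is interior to $U$, so $z(0)=u(1)$ in the free coordinates. Choose a sublevel set of $J$ containing all possible values of $u(1)$, and a compact convex set $\mathcal K\subset\mathcal G$ containing that sublevel set in its interior. Run the scheme with $\Pi_{\mathcal K}$ in place of $\Pi_U$. The two schemes agree while $z\in\mathcal K$.

In the modified scheme, couple queue $k$ with a queue that has the same initial length, the same arrivals, and the fixed slot probability $\min_{\mathcal K}u_k>\lambda_k$. The latter dominates the former, and whenever it wastes a slot, so does the former. Hence $Q(t)$ and $Y(t)$ have second moments bounded uniformly in $t$ and $\epsilon$.

Divide time into blocks of $\ell$ slots. Within a block the control moves by $O(\epsilon\ell)$ in mean. Except with probability $O(\epsilon\ell^2)$, the block can thus be coupled to coincide with one in which the control is frozen at its first value. In the frozen system, the block average of $Y_k$ tends to $-J_k'(u_k)$ in $L^1$ as $\ell\to\infty$. This convergence is uniform over $\mathcal K$ and over our initial laws: the first regeneration cycle contributes a sum with bounded mean, and later cycles have uniformly exponential tails.

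Apply the Cauchy–Schwarz inequality on the exceptional events, and let first $\epsilon\to0$ and then $\ell\to\infty$. For every $H$ we obtain
$$\max_{i\le \lceil H/\epsilon\rceil}\Big|z(i)-z(0)+\epsilon\sum_{j<i}\nabla J(\Pi_{\mathcal K}z(j))\Big|\to0\quad\text{in probability},$$
uniformly over good initial states. The gradient is taken in the free coordinates. Unreported terms and incomplete blocks are negligible because $E(\epsilon\max_{i\le \lceil H/\epsilon\rceil}|Y(i)|)^2=O(\epsilon)$.

The map $\nabla J\circ\Pi_{\mathcal K}$ is Lipschitz. By Gronwall's inequality, $z$ follows the gradient flow of $J$ on $[0,H]$. That flow remains in the chosen sublevel set, so the two schemes agree with probability tending to one. Since $J$ is strongly convex there, the flow is within $\delta/2$ of $u^*$ at time $H$ once $H$ is large. □

**Proposition 2:**

**Proof:** Shift the clean slot to time 0 and subtract $S^0$ from all scores. Replace $(t^*,Z^*)$ by $(Lt^*,L^2Z^*)$, which preserves (9)–(11). Put $t_j=\lfloor t_j^*\rfloor$ for $2-K\le j\le0$, and $Z_j=S_{j-1}(0)$ for $2-K\le j\le1$.

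*The good event.* For $2-K\le j\le0$, require that node $j-1$ has no arrivals up to its release time $t_j$. Require the same of node 0, with release time $t_0$. This has positive probability. Require also that the centered sums $\sum(a_k-\lambda_k)$ and $\sum(b_k-u_k)$, taken from the release time of node $k$ to $t$, are at most $t^{2/3}$ in absolute value for all $t$. By Doob's inequality on dyadic intervals, this has conditional probability at least $1/2$ for large $L$. The rest of the proof is deterministic.

At stage $n$, write $T=t_n^*$ and $\Delta=\lceil T^{2/3}\rceil$. All times considered at that stage are $O(T)$. The symbol $\approx$ allows an error $O(\Delta)$ for times, queues, counters and estimates, and $O(\Delta T)$ for scores. Constants do not depend on $n$ or $L$. By (2), $Y_k(t)\le t/\eta$. By (5), there is thus a constant $C_1$ such that a node whose score at $t$ trails another's by $C_1t$ has probability $\eta$ in slot $t+1$.

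*Three local estimates.* These follow from the queue recursion and the noise bounds.

(a) *Waiting.* Suppose that a node has $Q,N,M=O(\Delta)$ at time $s$, and afterwards has probability $\eta$ in all but $O(\Delta)$ slots. Then $Q(t)\approx(\lambda-\eta)(t-s)$, so the queue is nonempty after $s+O(\Delta)$. Hence
$$N(t)\approx\eta(t-s),\qquad M(t)\approx(1-\eta)(t-s).$$
Thus $Y(t)\approx t-s$ outside the exceptional slots, and $S(t)\approx S(s)+(t-s)^2/2$.

(b) *Draining.* Suppose that this node has waited for $W\ge cT$ slots at time $s'$, and then holds the channel except in the first $O(\Delta)$ slots. It empties at a time $\approx s'+\theta W$. Until then,
$$N(t)\approx\eta W+\kappa(t-s'),\qquad M(t)\approx(1-\eta)W+(1-\kappa)(t-s').$$
Hence $Y(t)\approx rW+t-s'$ while it holds the channel, and its score gains $\approx\alpha W^2/2$.

(c) *Idling.* A node that has emptied and holds the channel wastes a slot at least every $O(\Delta)$ slots, since $\kappa>\lambda$. After the first of these, $Q,N,M=O(\Delta)$, with a constant determined by the noise bounds alone. Its score gains only $O(\Delta T)$ after emptying.

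*The induction.* Choose $\delta>0$ so small that (10) and (11) remain true, with margins $cT$ and $cT^2$, when the times and the increments of $Z^*$ are perturbed by relative errors at most $\delta$. We construct $t_n,Z_n$ for $n\ge1$ with the following properties.

1. Node $n-1$ holds the channel throughout $(t_{n-1},t_n]$, except possibly in the first $\lceil (t^*_{n-1})^{2/3}\rceil$ slots. At $t_n$ it has score $Z_n$ and satisfies the bounds in (c).
2. $|S_n(t_n)-Z_n|=O(T)$.
3. The times $t_j$ constructed so far have relative error at most $\delta$ with respect to $t_j^*$. The increments $Z_j-Z_{j-1}$ have relative error at most $\delta_n=C\sum_{i=0}^{n-1}(t_i^*)^{-1/3}$.

Since $t_i^*$ grows geometrically, $\sup_n\delta_n\le\delta/2$ for large $L$.

Assume these properties through $n$. Estimate (a) applies to node $j-1$ from time $t_j$, for $n-K+1\le j\le n$. For node $n$, together with property 2, it gives $W^2/2\approx Z_n-Z_{n-K+1}$, where $W=t_n-t_{n-K+1}$. Define
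$$\tilde Z=Z_n+\alpha_n(Z_n-Z_{n-K+1}),\qquad\tilde t=t_{n-K+2}+\sqrt{2(\tilde Z-Z_{n-K+2})}.\tag{15}$$
Compare with (9). Sums of positive terms and square roots do not increase relative errors. Thus $\tilde Z-Z_n$ has relative error at most $\delta_n$, and $\tilde t$ has relative error at most $\delta$. The margins in (10) and (11) therefore hold with $(\tilde t,\tilde Z)$ in position $n+1$.

In the $\Delta$ slots after $t_n$, node $n$ remains nonempty, and (2) gives $Y_n\ge cT$ and $Y_{n-1}=O(\Delta)$. By (11), all remaining nodes trail by at least $cT^2$. At the end of these slots, node $n$ leads every other node by at least $c\Delta T$. For large $L$, it therefore holds the channel.

While it drains, its lead over node $n-1$ increases, since $Y_n-Y_{n-1}\approx rW$. By (a) and (b), its lead over any remaining node is an affine function of time, up to $O(\Delta T)$. This function is at least $cT^2$ at the start. By (10) and (11), the same is true at $t_n+\theta_nW$. Hence node $n$ keeps the channel until it empties, and its score then stays $\approx\tilde Z$.

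The waiting scores rise along the parabolas in (a). By (11) and (15), the first parabola to reach $\tilde Z$ is that of node $n+1$. It does so at $\tilde t$, with slope at least $cT$, while the others still trail by $cT^2$. Node $n$ therefore holds the channel without interruption up to a last slot $t_{n+1}\approx\tilde t$. Put $Z_{n+1}=S_n(t_{n+1})\approx\tilde Z$.

Property 1 now holds at $n+1$. Property 2 holds because node $n$ has the channel in slot $t_{n+1}$ but not in the next, which forces its lead over node $n+1$ to be $O(T)$ in absolute value. The constants in these two properties come only from (c), $C_1$ and (2), so they do not grow with $n$.

The increment $Z_{n+1}-Z_n$ has relative error at most $\delta_n+CT^{-1/3}=\delta_{n+1}$. Finally, by (15), $t_{n+1}$ is the sum of $t_{n-K+2}$ and a positive term with relative error at most $\delta/2+CT^{-1/3}\le\delta$. This gives property 3.

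To start the induction, note that node 0 holds the channel from time 0 and is already idling with score $Z_1$. The initial relative errors are $O(1/L)$. The argument about the parabolas, with $\tilde Z=Z_1$, then gives $t_1$. We redefine $Z_1$ as $S_0(t_1)$, which changes it by $O(\Delta T)$.

*Growth.* On $[t_n,t_n+\theta_nW/2]$ we have $Q_n\ge cT$. On the rest of $[t_n,t_{n+1}]$ we have $Q_{n-1}\ge cT$. Hence $\mathcal E$ occurs. □

**Lemma 4:**

**Proof:** Start at a high checkpoint $\sigma_0=0$, with $X(0)=q\ge10\nu$ and $m_k(0)=0$. Put $\beta=(1/2-\eta)/2$, so that $\kappa=1/2+2\beta$. We choose $H$ large in terms of $\eta$, and then set
$$\Lambda=20H,\qquad\delta=\beta^2/(120\Lambda),\qquad s_0=\delta/H .$$

*Swing* $i$ starts at a checkpoint $\sigma_{i-1}$, with heavy node $k$. Let $\tau_i$ be the first later slot with $Q_k=0$. Let $\sigma_i$ be the first slot from $\tau_i$ on with $Y_{k'}-Y_k\ge\nu$. By Azuma's inequality, with probability at least $1-e^{-c_0\nu}$ both martingales satisfy
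$$|m_k(t)|\le\delta q\quad(t\le Hq),\qquad|m_k(\tau_i+j)-m_k(\tau_i)|\le\delta\nu\quad(j\le\nu,\ i\le4,\ \tau_i<\infty).$$
We work on this event. If $I(t)$ is the number of wasted slots in $(0,t]$, then for $t\le Hq$,
$$X(t)=q-(1-\rho)t+m_1(t)+m_2(t)+I(t)\ge(1-3\delta)q+I(t)\ge9\nu.\tag{16}$$

*Four swings are completed.* By (14), $Y_k-Y_{k'}\ge\nu$ on $[\sigma_{i-1},\tau_i)$. Thus $u_k$ rises by at least $1/\nu$ per slot until it reaches $\kappa$, and it stays there through $\tau_i$. It does reach $\kappa$, because $\tau_i-\sigma_{i-1}\ge9\nu$ by (16). The queue then drains at mean rate at least $2\beta$. Since $X(\sigma_{i-1})\le q+\sigma_{i-1}$, we get $\tau_i-\sigma_{i-1}\le C(q+\sigma_{i-1})$, with $C$ depending only on $\eta$.

Suppose that $\sigma_i>\tau_i+\beta\nu$. Then $u_k$ falls by less than $1/\nu$ per slot, and $u_k\ge1/2+\beta$ in the $\lfloor\beta\nu\rfloor$ slots after $\tau_i$. In these slots, assignments to $k$ exceed its arrivals by at least $\beta\lfloor\beta\nu\rfloor-\delta\nu>0$, so it wastes one. At that slot $Y_{k'}-Y_k\ge Q_{k'}=X\ge9\nu$, a contradiction.

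Hence $\sigma_i\le\tau_i+\beta\nu$. By (14), $Y_{k'}-Y_k$ can increase only when $Q_k=0$, so $\sigma_i$ is a checkpoint with heavy node $k'$. If $H$ is large, four swings end before $Hq$. If $q\ge20\nu$, then (16) shows that $\sigma_4$ is high.

*Waste restores the backlog when $q<20\nu$.* All times are now at most $\Lambda\nu$. Put $\ell=\lfloor\beta\nu/\Lambda\rfloor$, and consider the condition
$$Y_{k'}-Y_k\le\Lambda\nu\quad\text{on }[\tau_i,\tau_i+\ell).\tag{17}$$
Under (17), $u_k\ge1/2+\beta$ in the $\ell$ slots after $\tau_i$. Node $k$ then wastes at least $\beta\ell-\delta\nu\ge\beta^2\nu/(2\Lambda)$ of them.

The heavy node $k$ of swing 2 was empty at time 0, so $M_k\le\Lambda\nu$. Suppose that it wastes no slot in $[\tau_2,\tau_2+\ell]$. Then $N_k$ does not decrease there, and on $[\tau_2,\tau_2+\ell)$,
$$Y_k\ge Y_k(\tau_2-1)-\Lambda\nu,\qquad Y_{k'}\le Y_{k'}(\tau_2-1)+\ell\le Y_k(\tau_2-1).$$
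This gives (17), and hence a contradiction.

That node therefore wastes a slot before $\tau_3$, after which its estimate is at most $\Lambda\nu$. In swing 3 it plays the role of $k'$, so (17) holds there. The resulting waste occurs before $\sigma_4$, and (16) gives
$$X(\sigma_4)\ge q-60\delta\nu+\frac{\beta^2\nu}{2\Lambda}=q\ge10\nu .$$
Thus $\sigma_4$ is a high checkpoint. □
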